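# Causal inference (C-inf) — what doubles the rank? Typical phase transitions in the *coupled* scenario

Claude

*Autonomous unpublished manuscript*

**Abstract.** Capponi and Stojnic located the phase transition (PT) of nuclear norm minimization with one missing block in two scenarios: identical left and right singular vectors, and independent ones. The second allows exactly twice the rank of the first. We ask what causes this doubling, and what happens under partial dependence. We determine the exact PT for all ensembles of real low rank matrices $U\Sigma V^T$ that are invariant under orthogonal conjugation. It is given by an explicit two-variable maximization and depends only on the limiting spectrum of the symmetric part of $U^TV$. The gain over the worst case never exceeds two, and it equals two **if and only if the normalized trace of the polar factor $UV^T$ vanishes in the limit**. In particular, symmetric matrices with equally many positive and negative eigenvalues receive the full factor. Above the PT, the error for well-conditioned matrices grows as the power $7/4$ of the excess rank, whatever the coupling.

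**Index Terms: Causal inference; Matrix completion; Nuclear norm; Free probability; Phase transitions.**

## 1 Introduction

In a panel study, the outcomes that treated units would have had without treatment are never recorded. **Causal inference (C-inf)** estimates them through unconfoundedness assumptions [5], synthetic controls [6], or **matrix completion** [4]. We consider the last approach. When all treated units start at the same time, the task is to fill in one block of a low rank matrix. The same pattern arises in egocentrically sampled networks [9], where rows and columns describe the same units and the row and column factors are naturally dependent.

General results on deterministic masks give sufficient conditions for nuclear norm minimization to succeed [7, 8]. Exact thresholds for a missing block are due to Capponi and Stojnic. They found the worst case PT, attained when the left and right singular vectors coincide [1]. They then showed that independent singular vectors allow exactly twice the rank [2]. Their later paper [3] computes the worst case error for approximately low rank matrices below the PT.

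The factor two in [2] emerges from the double root of a cubic, and the two scenarios are presented as opposite extremes of dependence. This suggests a question which, to our knowledge, has not been considered:

> *Which property of the matrix doubles the recoverable rank, and where is the PT when the row and column spans are partly dependent?*

We answer it for conjugation invariant ensembles, a class that contains both earlier scenarios. Theorem 2 gives the exact PT. Theorem 3 shows that two is the largest possible gain and that it occurs exactly for asymptotically traceless polar factors. Thus doubling requires neither asymmetry nor independence. Theorem 4 gives the order of the error just above the PT, which appears to be new in the scenarios of [1, 2] as well.

Our tools are operator-valued free probability [10, 11] and a norm bound modeled on Lehner's [12] (see also [13]). We apply them after splitting the recovery condition into two parts, one carried by $U+V$ and one by $U-V$. Each part can absorb at most the worst case rank. The trace decides whether both can be filled at once.

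## 2 Causal inference mathematical setup

Let $X\in\mathbb R^{n\times n}$ have rank $k$ and compact singular value decomposition $X=U\Sigma V^T$, with extreme nonzero singular values $\sigma_{\min}$ and $\sigma_{\max}$. The mask $M$ hides the entries with $i,j>l$. Writing $\ell_0^*$ for the rank and $\ell_1^*$ for the nuclear norm, we study

$$\min_{X'}\ \ell_1^*(X')\quad\text{subject to}\quad M\circ X'=M\circ X. \tag{1}$$

Let $P$ project onto the last $n-l$ coordinates. The feasible matrices are then $X+D$ with $D=PDP$. As in [2], we put $\mathbf{RMSE}=\|\hat X-X\|_F$ for a solution $\hat X$ of (1), and refer to $\mathbf{RMSE}=0$ as $\ell_0^*-\ell_1^*$ equivalence. All statements below hold for every solution $\hat X$.

We work in the linear regime

$$k/n\to\beta\in(0,1),\qquad l/n\to\eta\in(0,1),\qquad \gamma\triangleq1-\eta,\qquad\theta\triangleq2\eta-1 .$$

Dependence between the two sides will be measured by

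$$C\triangleq\tfrac12(U^TV+V^TU).$$

Let $\nu_X$ be the empirical law of the $k$ eigenvalues of $C$. It is a probability measure on $[-1,1]$ determined by the polar factor $UV^T$. Its mean is $t_X=\operatorname{tr}(UV^T)/k$.

**Typical coupled scenario.** We assume that $OXO^T$ has the same law as $X$ for every orthogonal $O$, and that $\nu_X$ converges weakly, in probability, to a deterministic $\nu$. We write $t=\int x\,d\nu(x)$.

Both spans are then Haar distributed. The invariance holds for $OX_0O^T$, with $O$ Haar and $X_0$ any deterministic matrix. It also holds for factor models $LR^T$ in which the rows of $[L\ R]$ are i.i.d. centered Gaussian with arbitrary covariance. Every $\nu$ can occur, since for a normal matrix $\nu_X$ is the law of the cosines of the arguments of the nonzero eigenvalues.

## 3 $\ell_0^*-\ell_1^*$ equivalence

For $\eta>1/2$, the PTs found in [1] for $U=V$ and in [2] for independent $U,V$ are, respectively,

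$$\beta_{wc}=\tfrac12-\sqrt{\eta(1-\eta)}\qquad\text{and}\qquad\beta_{ac}=2\beta_{wc}.$$

Set

$$A\triangleq U^TPU,\qquad B\triangleq V^TPV,\qquad H\triangleq A+B .$$

Both papers use the criterion $\lambda_{\max}\big(A(I-A)^{-1}B(I-B)^{-1}\big)\le1$, which can be rewritten as $H\preceq I$. We need a quantitative form of it.

**Theorem 1 (error via the spectrum of $H$ – general $X$).** *Let $d_H=\|(H-I)_+\|_F$, where $(\cdot)_+$ is the positive part, and let $\kappa=1-\max(\|A\|,\|B\|)$. Then*

$$\mathbf{RMSE}\ge\frac{\sigma_{\min}}{\sqrt8}\,d_H,\qquad\text{and, if }\kappa>0,\qquad \mathbf{RMSE}\le\frac{2\sigma_{\max}}{\kappa^2}\,d_H .$$

*Proof.* See Appendix A. ∎

When $\kappa>0$, the leading $l\times l$ block of $X$ has rank $k$, so $X$ is also the unique completion of minimum rank.

## 4 Analysis of the $\ell_0^*-\ell_1^*$ equivalence – typical coupled scenario

Put $U_\pm=(U\pm V)/\sqrt2$. Then

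$$H=U_+^TPU_++U_-^TPU_-,\qquad U_\pm^TU_\pm=I\pm C,\qquad \operatorname{tr}(U_+C^jU_-^T)=0\quad(j\ge0). \tag{2}$$

The last identity holds because $U_-^TU_+=\frac12(U^TV-V^TU)$ is antisymmetric and $C^j$ is symmetric. It will remove the antisymmetric part of $U^TV$ from the problem.

### 4.1 Free probability theory (FPT) – preliminaries

We use two published results.

**(F1)** (Collins and Śniady [14].) Let $O$ be Haar orthogonal. Then $O^TPO$ is asymptotically free, in probability, from any finite family of bounded deterministic real matrices that has a limiting joint $*$-distribution.

**(F2)** (Fan, Sun and Wang [15, Section 4.2].) Let $W$ be an $n\times n$ GOE matrix with off-diagonal variance $1/n$. Let $Y$ be a fixed number of deterministic matrices of bounded norm, and let $w$ be a standard semicircular element free from $Y$. Fix a self-adjoint $*$-polynomial $Q$ and $\varepsilon>0$. Almost surely, for large $n$, the spectrum of $Q(W,Y)$ lies within $\varepsilon$ of the spectrum of $Q(w,Y)$.

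A *free model with parameters $(\beta,\gamma,\nu)$* is a von Neumann algebra $\mathcal M$ with a faithful normal tracial state $\tau$, generated by a subalgebra $\mathcal A$ and a projection $p$ free from $\mathcal A$, with $\tau(p)=\gamma$. The algebra $\mathcal A$ contains:

- a projection $q$ of trace $\beta$;
- a self-adjoint $c=qcq$ with law $\nu$ in $(q\mathcal Aq,\tau/\beta)$;
- elements $u_\pm$ with $u_\pm^*u_\pm=q\pm c$ and $\tau(u_+c^ju_-^*)=0$ for all $j\ge0$.

Such models exist for all parameters. One may take $\mathcal A$ commutative, $u_+=\sqrt{q+c}$, and $u_-$ equal to $\sqrt{q-c}$ times an independent symmetric sign. By (2), the matrices $U_\pm$, padded with zero columns, give a model with parameters $(k/n,\gamma,\nu_X)$.

Define

$$h\triangleq u_+^*pu_++u_-^*pu_-,\qquad 0\le h\le2q .$$

Let $\mu$ be the law of $h$ in $(q\mathcal Mq,\tau/\beta)$. Its upper edge is $\bar\lambda=\|h\|$, and its Stieltjes transform is $G(z)=\int(z-y)^{-1}d\mu(y)$. Finally, let

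$$\psi(a)\triangleq\frac{a-\gamma}{a(1-a)}=\frac{\eta}{1-a}-\frac\gamma a,\qquad\text{so that}\qquad a+\frac1{\psi(a)}=\frac{\eta a}{a-\gamma}. \tag{3}$$

The function $\psi$ is an analytic bijection $(0,1)\to\mathbb R$ with positive derivative. At $z=\eta a/(a-\gamma)$, the Stieltjes transform $\eta/z+\gamma/(z-1)$ of $p$ equals $\psi(a)$. Hence $\psi^{-1}$ is the $R$-transform of $p$.

### 4.2 Coupled scenario – FPT analysis

#### 4.2.1 The spectrum of $h$

For $a=(a_+,a_-)$ and $z$, write

$$\Delta(x)\triangleq z-a_+(1+x)-a_-(1-x),\qquad J_\pm(a,z)\triangleq\beta\int\frac{1\pm x}{\Delta(x)}\,d\nu(x).$$

**Lemma 1.** *Let $g_\pm(z)=\tau(u_\pm(z-h)^{-1}u_\pm^*)$. The Laurent coefficients of $G$ and $g_\pm$ at infinity are polynomials in $\beta$, $\gamma$ and the moments of $\nu$. For every real $z>\bar\lambda$, the numbers $a_\pm(z)\triangleq\psi^{-1}(g_\pm(z))\in[\gamma,1)$ make $\Delta$ positive on $\operatorname{supp}\nu$ and satisfy*

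$$\psi(a_\pm)=J_\pm(a,z),\qquad G(z)=\int\frac{d\nu(x)}{\Delta(x)}. \tag{4}$$

*Proof.* Let $E$ be the trace-preserving conditional expectation onto $\mathcal A$. Put $\mathbf G=E[q(z-h)^{-1}]$ and $\mathbf g_{ij}=\tau(u_i\mathbf Gu_j^*)$ for $i,j\in\{+,-\}$. Let $r_m$ be the free cumulants of $p$.

Expand $E[h(z-h)^{-1}]$ in powers of $1/z$, test against an element of $\mathcal A$, and apply the moment–cumulant formula [10]. By freeness, the block of the partition containing the first $p$ contains only $p$'s. If it has size $m$, it contributes $r_m$. Each of its $m-1$ inner gaps sums to an entry of $\mathbf g$, and the part after its last element sums to $u_j\mathbf G$. Therefore

$$z\mathbf G=q+\sum_{i,j}\Big(\sum_{m\ge1}r_m\mathbf g^{m-1}\Big)_{ij}u_i^*u_j\,\mathbf G. \tag{5}$$

This expresses each coefficient of $\mathbf G$ through the earlier ones, the first being $q$. Suppose the earlier ones are polynomials in $c$. Then the corresponding coefficients of $\mathbf g$ are diagonal, so only $u_\pm^*u_\pm=q\pm c$ enter the next coefficient. It is thus a polynomial in $c$ too. This induction proves the first assertion and gives $\mathbf g=\operatorname{diag}(g_+,g_-)$.

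For large $z$, (5) now reads

$$\big(zq-a_+(z)(q+c)-a_-(z)(q-c)\big)\mathbf G(z)=q .$$

The left side is real analytic on $(\bar\lambda,\infty)$, so the identity holds on that whole interval. There $\mathbf G\ge q/z$. Hence the first factor is positive and invertible in $q\mathcal Aq$, with inverse $\mathbf G$. Taking traces gives (4). ∎

#### 4.2.2 Explicit characterization of the upper edge

The next lemma adapts to a projection the argument behind Lehner's norm formulas [12].

**Lemma 2.** *Suppose that $a_\pm\in(\gamma,1)$, that $\Delta>0$ on $\operatorname{supp}\nu$, and that $J_\pm(a,z)\le\psi(a_\pm)$ for both signs. Then $\bar\lambda\le z$.*

*Proof.* Let $\mathcal M$ act on $L^2(\mathcal M,\tau)$ by left multiplication. This space is spanned by $1$ and the alternating words in $p-\gamma$ and centered elements of $\mathcal A$. Let $f$ project onto the closed span of the words beginning with $p-\gamma$. Freeness gives $fyf=\tau(y)f$ for $y\in\mathcal A$.

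Multiplication by $(p-\gamma)/\sqrt{\gamma\eta}$ maps $\ker f$ unitarily onto the range of $f$. Under this identification,

$$p=\begin{pmatrix}\gamma&\sqrt{\gamma\eta}\\ \sqrt{\gamma\eta}&\eta\end{pmatrix},\qquad f=\begin{pmatrix}0&0\\0&1\end{pmatrix}.$$

Put $b_\pm=1/\psi(a_\pm)$. By (3), $\gamma/a_\pm+\eta/(a_\pm+b_\pm)=1$, and so $p\le a_\pm+b_\pm f$. Regarding $\Delta(c)$ as an element of $q\mathcal Aq$, we obtain

$$h\le zq-\Delta(c)+\sum_\pm b_\pm u_\pm^*fu_\pm .$$

Let $T_\pm=\sqrt{b_\pm}\,fu_\pm\Delta(c)^{-1/2}$. Then

$$T_iT_j^*=\sqrt{b_ib_j}\,\tau\big(u_i\Delta(c)^{-1}u_j^*\big)f .$$

This is zero for $i\ne j$, and equals $b_iJ_if\le f$ for $i=j$. The column with entries $T_+,T_-$ is therefore a contraction. Equivalently, $\sum_\pm b_\pm u_\pm^*fu_\pm\le\Delta(c)$, so $h\le zq$. ∎

Only $z=1$ matters for recovery, and there a change of variables simplifies the conditions. For $s=(s_+,s_-)\in(0,\theta)^2$ set

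$$\phi(s_\pm)\triangleq\frac{s_\pm(\theta-s_\pm)}{1-s_\pm^2},\qquad w_\pm(s)\triangleq\int\frac{s_\pm(1\pm x)}{s_+(1+x)+s_-(1-x)}\,d\nu(x).$$

Note that $w_++w_-=1$. The substitution $a_\pm=(1-s_\pm)/2$ maps $(0,\theta)$ onto $(\gamma,\frac12)$, and gives

$$\tfrac12s_\pm\,\psi(a_\pm)=\phi(s_\pm),\qquad\tfrac12s_\pm J_\pm(a,1)=\beta w_\pm(s). \tag{6}$$

This leads to the following definition.

> **C-inf $\ell_1^*$ coupled scenario PT characterization**
> $$\beta_*(\eta,\nu)\triangleq\sup_{s\in(0,\theta)^2}\ \min\left\{\frac{\phi(s_+)}{w_+(s)},\ \frac{\phi(s_-)}{w_-(s)}\right\}. \tag{7}$$

A ratio with zero denominator is $+\infty$, and we put $\beta_*=0$ when $\eta\le\frac12$.

For $\eta>\frac12$ we have $\theta^2=4\beta_{wc}(1-\beta_{wc})$. Hence, for $r\in(0,\theta)$,

$$\beta_{wc}-\phi(r)=\frac{(1-\beta_{wc})(r-s_0)^2}{1-r^2},\qquad s_0\triangleq\sqrt{\frac{\beta_{wc}}{1-\beta_{wc}}}\in(0,\theta). \tag{8}$$

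So $\max\phi=\beta_{wc}$. Since $w_\pm(s_0,s_0)=(1\pm t)/2$, we also have

$$\beta_*\ge\frac{2\beta_{wc}}{1+|t|}\ge\beta_{wc}. \tag{9}$$

**Lemma 3.**

(a) *If $\beta<\beta_*$, some $a\in(\gamma,\frac12)^2$ satisfies $J_\pm(a,1)<\psi(a_\pm)$ for both signs, and $\bar\lambda<1$.*

(b) *If $\bar\lambda\le1$, then $\beta\le\beta_*$. If in addition $\beta>\beta_{wc}$, then $a(z)$ increases to a point $a^0\in(\gamma,\frac12)^2$ as $z\downarrow1$.*

*Proof.* (a) The inequalities follow from (6) and (7). Since $a_\pm<\frac12$, we have $\Delta>0$ on all of $[-1,1]$. Both properties persist for $z$ slightly below $1$, and Lemma 2 applies.

(b) The functions $g_\pm$ are nonincreasing on $(1,\infty)$, so $a_\pm(z)$ increases to a limit $a_\pm^0\in[\gamma,1]$. From (4) and $\Delta(x)=\sum_\pm(z/2-a_\pm)(1\pm x)$ we get

$$\beta=\sum_\pm\big(z/2-a_\pm(z)\big)\,\psi(a_\pm(z)),\qquad z>1 .$$

If $a^0_\pm\in(\gamma,\frac12)$, the corresponding term tends to $\phi(1-2a_\pm^0)\le\beta_{wc}$. Otherwise its upper limit is at most zero. Indeed, for $a_\pm^0\in\{\gamma,\frac12\}$ one factor tends to zero and the other stays bounded. For $a_\pm^0>\frac12$ the first factor is eventually negative and the second is nonnegative.

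As $\beta>0$, this rules out $\eta\le\frac12$. If $\beta\le\beta_{wc}$, (9) finishes the proof. If $\beta>\beta_{wc}$, both limits must lie in $(\gamma,\frac12)$. We may then pass to the limit in (4). By (6), $\beta w_\pm(s)=\phi(s_\pm)$ at $s_\pm=1-2a^0_\pm$, so $\beta\le\beta_*$. ∎

#### 4.2.3 $\ell_0^*-\ell_1^*$ equivalence via the spectral limit

**Theorem 2 ($\ell_1^*$ phase transition – typical coupled scenario).** *Assume the typical coupled scenario, with no restriction on the nonzero singular values.*

- *If $\beta<\beta_*(\eta,\nu)$, then $\mathbb P(\mathbf{RMSE}=0)\to1$.*
- *If $\beta>\beta_*(\eta,\nu)$, then $\mathbb P(\mathbf{RMSE}\ge\varepsilon\sigma_{\min}\sqrt n)\to1$ for some $\varepsilon=\varepsilon(\beta,\eta,\nu)>0$.*

*Proof.* The matrix $X$ has the law of $OX_0O^T$, where $X_0$ is a copy of $X$ and $O$ is an independent Haar matrix. By passing to subsequences and conditioning, we may assume that $X_0$ is deterministic and $\nu_{X_0}\to\nu$. Then

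$$H=\sum_\pm U_\pm^TP'U_\pm,\qquad P'=O^TPO,$$

where $U_\pm$ now belong to $X_0$.

*Failure.* Along any subsequence on which the padded $U_\pm$ have a limiting $*$-distribution, (F1) gives convergence of the moments of $H$ to those of a free model. By Lemma 1 the limit is always $\mu$. Since $0\preceq H\preceq2I$,

$$\frac{d_H^2}{n}\to e(\beta)\triangleq\beta\int(y-1)_+^2\,d\mu(y)\quad\text{in probability.} \tag{10}$$

If $\beta>\beta_*$, Lemma 3(b) gives $\bar\lambda>1$, so $e(\beta)>0$. The lower bound in Theorem 1 proves the claim.

*Success.* Take $a$ from Lemma 3(a). Its inequalities are strict, and $\Delta$ is positive on all of $[-1,1]$. We can therefore fix $\gamma'>\gamma$ and $z<1$ such that the hypotheses of Lemma 2 hold for the parameters $(k/n,\gamma',\nu_{X_0})$, for all large $n$. In particular, outlying eigenvalues of $C$ do not matter.

Realize $P'$ as the projection onto the top $n-l$ eigenvectors of a GOE matrix $W$. Choose $y'<y''$ with semicircle mass $\gamma'$ and $(\gamma+\gamma')/2$ to their right. Choose a continuous $\chi$ with $\mathbf 1_{[y'',\infty)}\le\chi\le\mathbf 1_{[y',\infty)}$. By the semicircle law, $P'\preceq\chi(W)$ with probability tending to one.

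Approximate $\chi$ uniformly on $[-3,3]$ by polynomials and apply (F2). This gives, in probability,

$$\|H\|\le\Big\|\sum_\pm U_\pm^T\chi(w)U_\pm\Big\|+o(1)\le\Big\|\sum_\pm U_\pm^T\mathbf 1_{[y',\infty)}(w)U_\pm\Big\|+o(1)\le z+o(1).$$

The last step is Lemma 2, because $\mathbf 1_{[y',\infty)}(w)$ is a free projection of trace $\gamma'$. Thus $\|H\|<1$ with probability tending to one. On this event $\kappa>0$ and $d_H=0$, and Theorem 1 applies. ∎

#### 4.2.4 The source of doubling

Formula (7) divides the rank into shares $\beta w_+$ and $\beta w_-$. By (8), neither share can exceed $\beta_{wc}$.

**Theorem 3 (doubling law).** *Let $\eta>\frac12$.*

1. *For every $\nu$,*
$$\frac{2}{1+|t|}\,\beta_{wc}\le\beta_*(\eta,\nu)\le2\beta_{wc}.$$
2. *The upper bound is attained if and only if $t=0$.*
3. *For $t\neq0$, the lower bound is attained if and only if $\nu$ is supported on $\{-1,1\}$.*
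4. *Among laws with mean $t$, the point mass $\delta_t$ has the largest PT.*

*Proof.* (1) The lower bound is (9). Since $w_++w_-=1$, the minimum in (7) is at most $\phi(s_+)+\phi(s_-)\le2\beta_{wc}$.

(2) If $t=0$, the two bounds agree. Conversely, let $\beta_*=2\beta_{wc}$. Along a maximizing sequence in (7), $\phi(s_+)+\phi(s_-)\to2\beta_{wc}$, so (8) forces $s\to(s_0,s_0)$. The minimum then tends to $2\beta_{wc}/(1+|t|)$. Hence $t=0$.

(3) If $\nu$ is supported on $\{-1,1\}$, then $w_\pm=(1\pm t)/2$ for all $s$, and $(s_0,s_0)$ is optimal. Otherwise suppose, by symmetry, that $t>0$. At $(s_0,s_0)$ the first ratio in (7) is strictly smaller than the second. A small increase of $s_-$ strictly decreases $w_+$, and so increases the minimum.

(4) If $s_+\le s_-$, the integrand of $w_+$ is convex in $x$ and at most $(1+x)/2$. If $s_+\ge s_-$, it is concave and at least $(1+x)/2$. In both cases Jensen's inequality places $w_+^\nu(s)$ between $w_+^{\delta_t}(s)$ and $(1+t)/2=w_+^{\delta_t}(s_0,s_0)$. So some $s'$ on the segment from $s$ to $(s_0,s_0)$ has $w_\pm^{\delta_t}(s')=w_\pm^\nu(s)$.

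The superlevel sets of $\phi$ are intervals, since $\phi(r)\ge b$ means $(1-b)r^2-\theta r+b\le0$. Hence $\phi(s'_\pm)\ge\phi(s_\pm)$, which proves the claim. ∎

**Corollary 1.** *Let the law of $X$ be conjugation invariant and let $\eta>\frac12$.*

(a) *If $\operatorname{tr}(UV^T)/k\to0$ in probability, the PT is at $1-2\sqrt{\eta(1-\eta)}$, whether or not $\nu_X$ converges. This covers all skew-symmetric ensembles.*

(b) *Let $X$ be symmetric, with $k_+$ positive and $k_-$ negative eigenvalues and $k_\pm/n\to\beta_\pm$. Then the PT is at $\max(\beta_+,\beta_-)=\beta_{wc}$.*

*Proof.* For (a), reduce to deterministic $X_0$ as before. By compactness, every subsequence has a further one along which $\nu_{X_0}$ converges, and the limit has mean zero. For (b), $C$ has $k_\pm$ eigenvalues equal to $\pm1$. In both cases apply Theorems 2 and 3. ∎

For independent Haar $U,V$ we have $\mathbb E\,t_X^2=1/(nk)$, so (a) contains the PT of [2]. The PT of [1] is (b) with $\beta_-=0$. The worst case is therefore caused by *semidefiniteness*: a symmetric matrix may have up to $\beta_{wc}n$ eigenvalues of each sign.

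**Remark.** Haar distributed spans alone do not limit the gain to two. Let $\Pi$ reverse the order of the coordinates, let $l\ge n/2$, and let $X=S\Pi$ with $S\succeq0$ conjugation invariant. Then $\Pi$ is a subgradient of $\ell_1^*$ at $X$, and $P\Pi P=0$. By (12) below, $X$ is recovered at every rank.

#### 4.2.5 The error above the phase transition

The coupling moves the PT. We now show that it does not change the exponent with which the error appears.

**Lemma 4.** *Fix $\eta>\frac12$ and $\nu$. There is $K>0$ such that $e(\beta)\sim K(\beta-\beta_*)^{7/2}$ as $\beta\downarrow\beta_*$.*

*Proof.* We show that a square root edge of $\mu$ crosses $1$ at positive speed. This suffices, since $\int_0^\varepsilon y^2\sqrt{\varepsilon-y}\,dy=\frac{16}{105}\varepsilon^{7/2}$.

Suppose first that $\nu$ is supported on $\{-1,1\}$. The system (4) decouples, and $\beta\mu=\sum_\pm\beta_\pm\mu^{(\beta_\pm)}$ with $\beta_\pm=\beta(1\pm t)/2$. Here $\mu^{(b)}$ is the law for the parameters $(b,\gamma,\delta_1)$, that is, the law of $2qpq$. This is a rescaled Wachter law [16]. For $b<\eta$, its part on $(0,2]$ has density

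$$\frac{\sqrt{(y_+-y)(y-y_-)}}{2\pi b\,y(2-y)}\quad\text{on }[y_-,y_+],\qquad y_\pm=2\Big(\sqrt{\gamma(1-b)}\pm\sqrt{\eta b}\Big)^2 .$$

The edge $y_+$ increases with $b$ and crosses $1$ at $b=\beta_{wc}$ with slope $2/\theta$. This settles the first case.

Now let $\nu((-1,1))>0$. We adapt the Drmota–Lalley–Woods argument for square root singularities [17, Section VII.6].

*Step 1: the critical point.* Lemma 3(a) and continuity of the moments in $\beta$ give $\bar\lambda\le1$ at $\beta=\beta_*$. Since $|t|<1$, (9) gives $\beta_*>\beta_{wc}$. Lemma 3(b) then supplies $a^0\in(\gamma,\frac12)^2$. Near the base point $(a^0,1,\beta_*)$, the equations for $a$ in (4) say that the analytic functions

$$F_\pm(a,z,\beta)\triangleq\frac1{\psi(a_\pm)}-\frac1{J_\pm(a,z)}$$

vanish. Direct differentiation gives $\partial_zF_\pm<0$, $\partial_\beta F_\pm>0$ and $\partial_{a_\mp}F_\pm>0$. The last inequality uses $\nu((-1,1))>0$.

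By (3), $1/\psi(a)=\eta-a+\gamma\eta/(a-\gamma)$ has positive second derivative. Also, $1/J_\pm$ is concave in $a$, being a multiple of a weighted harmonic mean of positive affine functions. So $F_\pm$ has positive second derivative in every direction in $a$ with two nonzero coordinates.

*Step 2: the Jacobian is singular.* The matrix $\partial_aF$ has positive off-diagonal entries. Its larger eigenvalue $\varrho$ is thus real and simple, with positive right and left eigenvectors $\xi$ and $\tilde\xi$.

For $z>1$ close to $1$, differentiating $F(a(z),z,\beta_*)=0$ gives $\partial_aF\cdot(-a'(z))=\partial_zF<0$, where $-a'(z)\ge0$. Pairing with $\tilde\xi$ shows that $\varrho<0$ there. Hence $\varrho\le0$ at the base point.

If $\varrho<0$ at the base point, then $F_\pm(a^0+\varepsilon\xi,1,\beta_*)<0$ for small $\varepsilon>0$. By (6), $\beta_*w_\pm(s)<\phi(s_\pm)$ for some $s$ and both signs, contradicting (7). Thus $\varrho=0$.

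*Step 3: local solutions.* At the base point, $\partial_{a_-}F$ is nonzero and orthogonal to $\tilde\xi$, while $\tilde\xi^T\partial_zF<0$. The implicit function theorem therefore solves $F=0$ for $(a_-,z)$ as analytic functions of $(a_+,\beta)$. Normalize $\xi_+=1$. Differentiating $F=0$ and pairing with $\tilde\xi$ gives, at the base point,

$$\frac{\partial z}{\partial a_+}=0,\qquad\frac{\partial a}{\partial a_+}=\xi,\qquad\frac{\partial^2z}{\partial a_+^2}=-\frac{\tilde\xi^T\partial_\xi^2F}{\tilde\xi^T\partial_zF}>0,\qquad\frac{\partial z}{\partial\beta}=-\frac{\tilde\xi^T\partial_\beta F}{\tilde\xi^T\partial_zF}>0 .$$

We may thus replace $a_+$ by a real analytic coordinate $\zeta$, decreasing in $a_+$, in which

$$z=\lambda(\beta)+\zeta^2,\qquad\lambda(\beta_*)=1,\qquad\lambda'(\beta_*)>0 .$$

On these solutions, $\int d\nu/\Delta$ is an analytic function $\Gamma(\zeta,\beta)$. Positivity of $\xi$ gives $\partial_\zeta\Gamma(0,\beta_*)<0$.

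*Step 4: identification with $G$.* Fix a small disc centered at $1$, and points $1<z_0<z_1<z_2$ in it, close to $1$. At $\beta=\beta_*$ and for $z\in[z_1,z_2]$, we have $a_+(z)<a_+^0$. So $a(z)$ is the local solution with $\zeta=+\sqrt{z-1}$.

For $\beta$ near $\beta_*$ we have $J_\pm(a^0,z_0)<\psi(a_\pm^0)$, and Lemma 2 gives $\bar\lambda\le z_0$. By Lemma 1, $a(z)$ is then continuous in $\beta$, uniformly on $[z_1,z_2]$. Consequently

$$G(z)=\Gamma\big(\sqrt{z-\lambda(\beta)},\beta\big)$$

on $[z_1,z_2]$. By analytic continuation, the same holds in the upper half of the disc.

The measure $\mu$ has no mass beyond $z_0$. Stieltjes inversion therefore shows that its density on $[1,\infty)$ is

$$\big(\pi^{-1}|\partial_\zeta\Gamma(0,\beta_*)|+o(1)\big)\sqrt{(\lambda(\beta)-y)_+},$$

uniformly as $\beta\downarrow\beta_*$. ∎

**Theorem 4 (critical exponent).** *Assume the typical coupled scenario with $\eta>\frac12$. There are $\varepsilon_0,K_1,K_2>0$, depending only on $(\eta,\nu)$, such that for each $\beta\in(\beta_*,\beta_*+\varepsilon_0)$, with probability tending to one,*

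$$K_1\sigma_{\min}(\beta-\beta_*)^{7/4}\le\frac{\mathbf{RMSE}}{\sqrt n}\le K_2\sigma_{\max}(\beta-\beta_*)^{7/4}.$$

*Proof.* By Theorem 1, (10) and Lemma 4, it remains to bound $\kappa$ from below. The span of $U$ has the law of the span of an $n\times k$ Gaussian matrix $N$. If $N_1$ consists of the first $l$ rows of $N$, then $\lambda_{\min}(I-A)\ge\sigma_{\min}(N_1)^2/\|N\|^2$. For $\beta<\eta$, this ratio tends to $(\sqrt\eta-\sqrt\beta)^2/(1+\sqrt\beta)^2$ [18]. The same holds for $B$. Finally, $\beta_*\le2\beta_{wc}<\eta$. ∎

### 4.3 Numerical values

The table evaluates (7) at $\eta=0.9$, the value used for illustration in [2]. No simulation is involved. The third entry is rounded, with maximizer near $s=(0.42,0.73)$. The others are exact.

| Ensemble | $t$ | $\beta_*$ |
|---|---|---|
| Positive semidefinite [1] | $1$ | $1/5$ |
| Symmetric, $k_+:k_-=3:1$ | $1/2$ | $4/15\approx0.267$ |
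| Normal, eigenvalue arguments $\pm\pi/3$ | $1/2$ | $\approx0.306$ |
| Symmetric, $k_+=k_-$ | $0$ | $2/5$ |
| Skew-symmetric | $0$ | $2/5$ |
| Independent singular vectors [2] | $0$ | $2/5$ |

By Theorem 3, the second and third rows are the two extremes for $t=1/2$. They show that a nonzero trace need not determine the PT.

## 5 Conclusion

The two PTs of [1, 2] are the endpoints of the family (7), which covers all conjugation invariant couplings. The rank is shared between $U+V$ and $U-V$, and each can carry at most $\beta_{wc}n$. Both reach this capacity exactly when the polar factor is asymptotically traceless. Independence is one way of achieving this, and skew-symmetry and balanced signature are others. Above the PT, the error for well-conditioned matrices appears with exponent $7/4$ for every coupling. We have not determined its exact prefactor, or the behavior at $\beta=\beta_*$.

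## A Proof of Theorem 1

Let $\hat X$ solve (1) and put $D=\hat X-X=PDP$. By optimality, there is a subgradient $Z$ of $\ell_1^*$ at $\hat X$ with $PZP=0$. Thus $\|Z\|\le1$ and $\langle Z,\hat X\rangle=\ell_1^*(\hat X)$. Moreover, $Z\hat v=\hat u$ and $Z^T\hat u=\hat v$ for each singular pair of $\hat X$ with nonzero singular value.

**Lower bound.** We use an argument of Davis–Kahan type [19]. Put

$$\mathcal X=\begin{pmatrix}0&\hat X\\ \hat X^T&0\end{pmatrix},\quad\mathcal Z=\begin{pmatrix}0&Z\\Z^T&0\end{pmatrix},\quad\mathcal P=\begin{pmatrix}P&0\\0&P\end{pmatrix},\quad \mathcal K=\begin{pmatrix}U\\V\end{pmatrix}.$$

Let $\mathcal N$ be the spectral projection of $\mathcal X$ on $(-\infty,0]$. The matrix $\mathcal X\mathcal K-\mathcal K\Sigma$ has blocks $DV$ and $D^TU$. Applying $\mathcal N$ column by column gives

$$\sigma_{\min}\|\mathcal N\mathcal K\|_F\le\sqrt2\,\|D\|_F .$$

Since $\mathcal Z$ is the identity on the range of $I-\mathcal N$,

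$$\|(\mathcal Z-I)\mathcal K\|_F\le2\|\mathcal N\mathcal K\|_F\le\sqrt8\,\|D\|_F/\sigma_{\min}. \tag{11}$$

Let $x$ be a unit eigenvector of $H=\mathcal K^T\mathcal P\mathcal K$ with eigenvalue $\lambda>1$, and put $y=\mathcal Kx$. Then $\|\mathcal Py\|=\sqrt\lambda$ and $\|(I-\mathcal P)y\|=\sqrt{2-\lambda}$. As $\mathcal P\mathcal Z\mathcal P=0$, we have $\|\mathcal P\mathcal Zy\|\le\sqrt{2-\lambda}$. Hence

$$\|(\mathcal Z-I)y\|\ge\sqrt\lambda-\sqrt{2-\lambda}\ge\lambda-1 .$$

Summing squares over an orthonormal family of such eigenvectors gives $d_H\le\|(\mathcal Z-I)\mathcal K\|_F$. With (11), this is the lower bound.

**Upper bound.** Consider the symmetric bilinear form

$$\mathcal B(Y,Y')=\langle Y,Y'\rangle-\operatorname{tr}(Z^TYZ^TY').$$

Since $Z\hat X^TZ=\hat X$, we have $\mathcal B(\hat X,\cdot)=0$, and so $\mathcal B(D,D)=\mathcal B(X,X)$. Since $DZ^TD=0$, we have $\mathcal B(D,D)=\|D\|_F^2$.

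Put $S=I-V^TZ^TU$. As $I-S$ is a contraction, $SS^T\preceq S+S^T$ and $S_{ii}\ge0$. Therefore

$$\|D\|_F^2=2\operatorname{tr}(\Sigma^2S)-\operatorname{tr}\big((\Sigma S)^2\big)\le2\operatorname{tr}(\Sigma^2S)+\|\Sigma S\|_F^2\le4\operatorname{tr}(\Sigma^2S)\le4\sigma_{\max}\operatorname{tr}(\Sigma S).$$

Because $\langle Z,D\rangle=0$, we have $\operatorname{tr}(\Sigma S)=\ell_1^*(X)-\ell_1^*(\hat X)$. For any subgradient $Z_0$ of $\ell_1^*$ at $X$, this difference is at most $-\langle Z_0,D\rangle\le\|PZ_0P\|_F\|D\|_F$. Thus

$$\mathbf{RMSE}\le4\sigma_{\max}\|PZ_0P\|_F. \tag{12}$$

Now let $\kappa>0$. We choose $Z_0$ by truncating the dual certificate used in [1, 3]. Put $L_U=(I-UU^T)PU(I-A)^{-1}$, and define $L_V$ likewise. Then

$$U^TL_U=0,\qquad PL_U=PU,\qquad L_U^TL_U=Q_A\triangleq A(I-A)^{-1},$$

and similarly for $L_V$, with $Q_B=B(I-B)^{-1}$. Let $\omega_1\ge\dots\ge\omega_k$ be the leading singular values of $L_UL_V^T$, and let $L$ be obtained from this matrix by replacing each $\omega_i$ with $\min(\omega_i,1)$.

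Then $Z_0=UV^T-L$ is a subgradient at $X$, and $PZ_0P=P(L_UL_V^T-L)P$. Hence

$$\|PZ_0P\|_F^2\le\sum_i(\omega_i-1)_+^2 .$$

The numbers $\omega_i^2-1$ are the eigenvalues of

$$Q_A^{1/2}Q_BQ_A^{1/2}-I=(I-A)^{-1/2}\big[A^{1/2}(I-B)^{-1}A^{1/2}-I\big](I-A)^{-1/2}.$$

The bracket has the same eigenvalues as $(I-B)^{-1/2}(H-I)(I-B)^{-1/2}$. By Ostrowski's theorem [20, Theorem 4.5.9], each of these two congruences multiplies each ordered eigenvalue by a positive factor of at most $1/\kappa$. Consequently

$$(\omega_i-1)_+\le\tfrac12(\omega_i^2-1)_+\le\frac{(\lambda_i(H)-1)_+}{2\kappa^2}.$$

So $\|PZ_0P\|_F\le d_H/(2\kappa^2)$, and (12) gives the upper bound. ∎
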